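\documentclass[10pt]{article}
\usepackage[a4paper,scale=0.78]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator{\xc}{xc}
\newcommand{\TSP}{\mathrm{TSP}}
\newcommand{\PM}{\mathrm{PM}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{On the $\HH$-Free Extension Complexity of the TSP: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Avis and Tiwary proved that deleting facet-defining inequalities from the TSP
polytope of $K_n$ leaves extension complexity $2^{\Omega(n/t)}$, provided that
the $(h,t)$-uniform comb inequalities are kept. They derived this from
Rothvo{\ss}'s bound for the perfect matching polytope by means of randomized
communication protocols. In this article we derive it by fixing variables. Once
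the variables are fixed along paths having more vertices than a tooth, every
nontrivial odd set inequality is a uniform comb inequality, and the matching
polytope is recovered by a projection. The proof covers all admissible $h$, $t$
and $n$, and uses neither protocols nor slack matrices.
\end{abstract}

\section{Introduction}

The extension complexity of a polyhedron is the number of inequalities needed
to describe it when auxiliary variables are allowed. Fiorini et al.\
\cite{FMPTW} proved that it is superpolynomial for the TSP polytope, and
Rothvo{\ss} \cite{Rothvoss} proved that it is exponential even for the perfect
matching polytope. A large extension complexity can therefore be caused by
inequalities that are easy to separate. This led Avis and Tiwary \cite{AT15} to
define the $\HH$-free extension complexity, in which a chosen family $\HH$ of
inequalities is discarded before the complexity is measured.

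The main theorem of their subsequent article \cite[Theorem~2]{AT17} states that
the $\HH$-free extension complexity of the TSP polytope of $K_n$ is at least
$2^{\Omega(n/t)}$ whenever $\HH$ avoids a nonempty class of $(h,t)$-uniform comb
inequalities. Their proof, the only earlier one known to us, is a reduction
from Rothvo{\ss}'s theorem. It passes through the equivalence between extended
formulations and protocols computing a slack matrix in expectation \cite{FFGT}.
The players deal separately with small odd sets, and otherwise exchange two
matching edges. Depending on where these edges lie, they either run a sampling
protocol or construct a comb and a tour adapted to the two edges.

Here we give a reduction with none of these steps. It consists of counting the
edges that leave a handle and a tooth. As in \cite{AT17}, the theorems of
Edmonds and Rothvo{\ss} on the matching polytope are taken as given. The
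subdivided prism and the idea of placing teeth along its paths come from
\cite{AT17}, and the projection from tours to matchings goes back to Yannakakis
\cite{Yannakakis}. What we add is a choice of comb that depends on the odd set
alone, and the observation that with this choice the projection works for
relaxations of the TSP polytope as well.

Section~\ref{sec:def} fixes the notation and states the results that we quote.
Section~\ref{sec:mot} explains the choice of comb, and Section~\ref{sec:tools}
contains the reduction. The theorems of \cite{AT17} are deduced in
Section~\ref{sec:app}.

\section{Definitions}\label{sec:def}

For a polyhedron $P$, let $\xc(P)$ be the least number of inequalities in a
system of linear equations and inequalities whose solution set has $P$ as an
affine image. By this definition, projecting $P$ or imposing equations on it
does not increase $\xc(P)$, and imposing $q$ inequalities increases it by at
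most $q$.

We write $\delta(S)$ for the set of edges with exactly one end in the vertex set
$S$, and $x(F)=\sum_{e\in F}x_e$ for a set $F$ of edges. The polytopes $\TSP_n$
and $\PM_m$ are the convex hulls of the tours of $K_n$ and of the perfect
matchings of $K_m$, each identified with its incidence vector.

\subsection{Comb inequalities for TSP}

A \emph{comb} in $K_n$ consists of a vertex set $H$, the handle, and an odd
number $k\geqslant3$ of pairwise disjoint vertex sets $T_1,\dots,T_k$, the
teeth, each meeting both $H$ and its complement. Following \cite{AT17}, we also
require that some vertex of $H$ lie in no tooth. The \emph{comb inequality}
\begin{equation}\label{eq:comb}
 x(\delta(H))+\sum_{i=1}^k x(\delta(T_i))\geqslant 3k+1
\end{equation}
is valid and facet-defining for $\TSP_n$ \cite{GP}.

For $1\leqslant h<t$, a comb is \emph{$(h,t)$-uniform} if every tooth has $t$
vertices, exactly $h$ of them in $H$. The set $\CC_{h,t}$ of the corresponding
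inequalities is nonempty exactly when $n\geqslant3t+1$. A comb is \emph{simple}
if every tooth has exactly one vertex inside $H$ or exactly one outside $H$. The
\emph{$2$-matching inequalities} are those of the $(1,2)$-uniform combs, all of
which are simple.

\subsection{Odd set inequalities for perfect matching}

\begin{proposition}[Edmonds \cite{Edmonds}]\label{prop:edmonds}
For even $m$, a vector $y$ indexed by the edges of $K_m$ lies in $\PM_m$ if and
only if $y\geqslant0$, $y(\delta(i))=1$ for every vertex $i$, and
$y(\delta(S))\geqslant1$ for every vertex set $S$ of odd size at least three.
\end{proposition}

\begin{proposition}[Rothvo{\ss} \cite{Rothvoss}]\label{prop:rothvoss}
There is a constant $c>0$ such that $\xc(\PM_m)\geqslant2^{cm}$ for all
sufficiently large even $m$.
\end{proposition}

\subsection{Subdivided prisms}\label{sec:prism}

Let $m\geqslant2$ be even with $m(t+1)\leqslant n$. Partition the vertices of
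$K_n$ into paths $R_1,\dots,R_m$, each with \emph{at least $t+1$} vertices. Call
one end $u_i$ of $R_i$ its bottom and the other end $v_i$ its top. The
\emph{prism} consists of these paths, all bottom edges $u_iu_j$, and all top
edges $v_iv_j$. Let $L$ be the affine space given by
\[
 x_e=1\ \text{ on the paths},\qquad
 x_e=0\ \text{ outside the prism},\qquad
 x(\delta(w))=2\ \text{ for every vertex }w.
\]
Let $\pi$ be the projection onto the bottom edges, which we regard as the edges
of $K_m$. Thus $\pi(x)_{ij}=x_{u_iu_j}$.

\section{Motivation}\label{sec:mot}

The face $\TSP_n\cap L$ projects onto $\PM_m$. This is essentially Yannakakis's
reduction \cite{Yannakakis}; a version with paths of unequal length appears in
\cite[Theorem~8]{FP}, and one for $2$-matchings in \cite[Proposition~1]{AT17}.
When facets of $\TSP_n$ are deleted, new points may appear in $L$. We need the
remaining combs to force the odd set inequalities on their projections.

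The natural comb for an odd set $S$ has one tooth on each path $R_i$ with
$i\in S$, and a handle made of the lower parts of these paths. If the paths have
exactly $t$ vertices, as in \cite{AT17}, then the teeth cover the handle, which
is not allowed. The comb used there has two entire paths in the handle instead.
Its slack is the desired one on tours that join the tops of those two paths, so
comb and tour have to be coordinated, and the protocol does this. With a spare
vertex at the bottom of every path, the natural comb is allowed. It has the
desired slack at every point of $L$, so nothing needs to be coordinated.

\section{Main Tools}\label{sec:tools}

\subsection{Odd sets as uniform combs}

\begin{lemma}\label{lem:projection}
Let $1\leqslant h<t$, and let $m$, $L$ and $\pi$ be as in
Section~\ref{sec:prism}. If a convex set $P$ contains $\TSP_n$ and satisfies all
inequalities in $\CC_{h,t}$, then
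\[
 \PM_m=\{\,y\in\pi(P\cap L) : y\geqslant0\,\}.
\]
\end{lemma}

\begin{proof}
A perfect matching of $K_m$, placed on the bottom edges, joins $R_1,\dots,R_m$
in pairs into $m/2$ paths with both ends at the top. Linking these cyclically by
top edges gives a tour. This tour lies in $P\cap L$ and projects to the
matching. By convexity, the right-hand side contains $\PM_m$.

Conversely, let $x\in P\cap L$ with $y=\pi(x)\geqslant0$. Each of $u_i$ and
$v_i$ meets exactly one path edge. So the degree equation at $u_i$ gives
$y(\delta(i))=1$, and the one at $v_i$ shows that the top edges at $v_i$ have
total weight one.

Cut each $R_i$, from bottom to top, into three segments $A_i,B_i,C_i$ with
$|B_i|=h$ and $|C_i|=t-h$ vertices. All three are nonempty, so $u_i\in A_i$ and
$v_i\in C_i$. For $S\subseteq\{1,\dots,m\}$ of odd size $k\geqslant3$, put
\[
 H=\bigcup_{i\in S}(A_i\cup B_i),\qquad T_i=B_i\cup C_i\quad(i\in S).
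\]
This is an $(h,t)$-uniform comb, in which the handle vertices $u_i$, $i\in S$,
lie in no tooth. The prism edges leaving $T_i$ are one path edge and the top
edges at $v_i$. Those leaving $H$ are $k$ path edges and the bottom edges
$u_iu_j$ with $i\in S$ and $j\notin S$. Hence
\[
 x(\delta(T_i))=2,\qquad x(\delta(H))=k+y(\delta(S)),
\]
and \eqref{eq:comb} reads $y(\delta(S))\geqslant1$. By
Proposition~\ref{prop:edmonds}, $y\in\PM_m$.
\end{proof}

\subsection{The lower bound}

\begin{lemma}\label{lem:bound}
Let $1\leqslant h<t$ and $n\geqslant3t+1$. If a polyhedron $P$ contains $\TSP_n$
and satisfies all inequalities in $\CC_{h,t}$, then
$\xc(P)\geqslant2^{\Omega(n/t)}$, with an absolute implied constant.
\end{lemma}

\begin{proof}
Take $m=2\lfloor n/(2t+2)\rfloor$. Then $m\geqslant2$, $m(t+1)\leqslant n$, and
$m\geqslant n/(2t+2)\geqslant n/(3t)$. Lemma~\ref{lem:projection} obtains
$\PM_m$ from $P$ by imposing equations, projecting, and imposing $\binom m2$
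inequalities. Therefore
\[
 \xc(P)\geqslant\xc(\PM_m)-\binom m2 .
\]
By Proposition~\ref{prop:rothvoss}, this is at least
$2^{cm/2}\geqslant2^{cn/(6t)}$ once $n/t$ exceeds an absolute constant.

Below that constant we need only $\xc(P)\geqslant2$. Any tour can be relabelled
into any other, so the relabellings of one uniform comb define at least two
different facets of $\TSP_n$. They thus define two different nonempty proper
faces of $P$. But a polyhedron with $\xc\leqslant1$ is an affine space or a
half-space of one, and has at most one such face.
\end{proof}

Some lower bound for matchings is unavoidable here. The convex hull of the
$2$-factors of $K_n$ meets the hypotheses of Lemma~\ref{lem:bound} with
$(h,t)=(1,2)$, and by Tutte's reduction \cite{Tutte} it is a projection of a
face of $\PM_N$ with $N=O(n^2)$. So the lemma in turn implies that $\xc(\PM_N)$
is superpolynomial.

\section{Applications}\label{sec:app}

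\subsection{Extension complexity of comb inequalities}

\begin{theorem}[{\cite[Theorem~1]{AT17}}]
The polyhedron defined by all comb inequalities for $K_n$ has extension
complexity at least $2^{\Omega(n)}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:bound} with $(h,t)=(1,2)$.
\end{proof}

\subsection{$\HH$-free extension complexity}

Let $\HH$ be a set of valid inequalities for $\TSP_n$. Let $P_\HH$ be the
polyhedron defined by the degree equations and those facet-defining inequalities
of $\TSP_n$ that are not in $\HH$. The \emph{$\HH$-free extension complexity} of
$\TSP_n$ is $\xc(P_\HH)$. Omitting the degree equations could not lower this
number, so the next theorem holds under that convention too.

\begin{theorem}[{\cite[Theorem~2]{AT17}}]\label{thm:main}
If $\CC_{h,t}$ is nonempty and disjoint from $\HH$, then
$\xc(P_\HH)\geqslant2^{\Omega(n/t)}$. The implied constant is independent of
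$n$, $h$, $t$ and $\HH$.
\end{theorem}

\begin{proof}
The inequalities in $\CC_{h,t}$ define facets and are not in $\HH$, so $P_\HH$
satisfies them. Also $P_\HH\supseteq\TSP_n$, and $n\geqslant3t+1$ because
$\CC_{h,t}$ is nonempty. Lemma~\ref{lem:bound} applies.
\end{proof}

\subsubsection*{$2$-matching and simple comb inequalities}

\begin{corollary}[{\cite[Corollaries~1 and~2]{AT17}}]
If $\HH$ consists of the $2$-matching inequalities, or of all simple comb
inequalities, then $\xc(P_\HH)\geqslant2^{\Omega(n)}$.
\end{corollary}

\begin{proof}
No $(2,4)$-uniform comb is simple, so we may take $(h,t)=(2,4)$ in
Theorem~\ref{thm:main}.
\end{proof}

Since Lemma~\ref{lem:projection} is an identity between sets, it is not
restricted to linear formulations. If $P$ is an affine image of an affine
section of the cone of $r\times r$ positive semidefinite matrices, then $\PM_m$
has such a representation of order $r+\binom m2$, the extra diagonal entries
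expressing $y\geqslant0$. A recent preprint \cite{OpenAI} gives the lower bound
$2^{\Omega(m)}$ on this order. Granting that result, which is used nowhere
above, the bound of Theorem~\ref{thm:main} also holds for semidefinite
formulations when $n/t$ is sufficiently large.

\end{document}
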